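# A necessary and sufficient condition for robust convergence of multi-step inertial extragradient algorithms for strongly pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial subgradient extragradient and Tseng methods with diminishing, non-summable stepsizes, when the inertial term combines any finite number of past displacements. We give a trigonometric positivity condition on the vector of inertial weights. Under it, both methods converge strongly for every solvable strongly pseudomonotone variational inequality in a Hilbert space whose operator grows at most linearly. The operator need not be continuous. The condition is also necessary if convergence is to be robust, that is, to survive small changes of the weights and the addition of one more small weight. When it is violated, an arbitrarily small change of this kind makes both methods fail for a positive multiple of the identity on a polytope. For nonnegative weights, the condition says that their sum is less than one. For two weights of arbitrary sign, it cannot be expressed by finitely many polynomial inequalities.

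**MSC:** 65K15, 47J20, 47H05

**Keywords:** Variational inequality; Strongly pseudomonotone operator; Multi-step inertia; Subgradient extragradient method; Tseng's method; Multiplier

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is an operator. We consider the variational inequality problem of finding $p\in C$ with

$$\langle Ap,x-p\rangle\ge 0\quad\forall x\in C. \tag{VIP}$$

Its applications are surveyed in [1]. The extragradient method [2] solves it with two projections onto $C$ per iteration, while the subgradient extragradient method [3] and Tseng's method [4] need one. For strongly pseudomonotone operators, diminishing stepsizes remove the need to know any constant of the problem [5,6].

Inertial methods [7,8] extrapolate before each step. With memory $m\ge1$, starting points $x_{1-m},\dots,x_1\in H$ and weights $\alpha^{(n)}=(\alpha_{n,1},\dots,\alpha_{n,m})\in\mathbb R^m$, put

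$$w_n=x_n+\sum_{j=1}^m\alpha_{n,j}(x_{n+1-j}-x_{n-j}),\qquad y_n=P_C(w_n-\tau_nAw_n),$$

where $P_C$ is the metric projection. The two algorithms of this paper continue with

$$x_{n+1}=P_{T_n}(w_n-\tau_nAy_n),\quad T_n=\{x\in H:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}, \tag{ISEGM}$$

or with

$$x_{n+1}=y_n-\tau_n(Ay_n-Aw_n). \tag{ITEGM}$$

Thong and Hieu [9] treated $m=1$, with $\tau_n\to0$ and $\sum\tau_n=\infty$. They proved strong convergence for Lipschitz continuous, strongly pseudomonotone operators when the weights are nondecreasing and lie in $[0,1/10]$ for ISEGM, or in $[0,\sqrt5-2]$ for ITEGM. A related scheme is studied in [10]. Larger one-step weights are known to be allowed in convex minimization [11], or after adding a relaxation step [12].

For longer memory, the general results rely on summability conditions for the inertial terms [13,14]. The two-step methods in [15,16] avoid such conditions, but their weights lie in the box $[0,1/3)\times(-1/3,0]$. Those papers concern monotone or quasimonotone problems and other stepsize rules.

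We ask which weights can be used in ISEGM and ITEGM, for arbitrary $m$. Definition 2.2 singles out a set of *admissible* vectors, and we prove the following for diminishing, non-summable stepsizes.

- If the weights eventually stay close to an admissible vector, both methods converge strongly for every solvable strongly pseudomonotone problem whose operator has linear growth (Theorem 3.1). This contains both theorems of [9].
- Arbitrarily close to any other $\alpha\in\mathbb R^m$, regarded as $(\alpha,0)\in\mathbb R^{m+1}$, there are constant weights for which both methods fail with $A=\lambda I$, $\lambda>0$, on a polytope (Theorem 3.2).
- Admissibility has a closed form for nonnegative weights, and for two weights with $\alpha_2\ge-1/3$ (Corollary 3.1). The full set of admissible pairs is not semialgebraic (Example 2).

The condition is a form of the O'Shea–Zames–Falb multiplier test [17,18]. Multipliers have been used for linear multistep formulas [19] and for optimization algorithms [20,21]. The duality between multipliers and periodic signals is developed in [22] and by Kharitenko and Scherer [23], who show that, for stable linear systems, the test is exact for a gain bound uniform in the dimension. For the heavy-ball method on smooth strongly convex functions, Goujaud, Taylor and Dieuleveut [24] built cycles on roots of unity, and Pasechnyuk-Vilensky and Takáč [25] obtained a criterion by separating multipliers from spectral measures.

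We borrow this duality, and [23,25] are the closest works in method. Their theorems do not cover our setting: the linear part of our recursion has the root $1$, the stepsizes vanish, and $A$ need not be monotone, continuous or a gradient. We therefore apply the multiplier to the projection alone, and we construct cycles that persist when $A$ is added.

Section 2 defines admissibility and proves the auxiliary lemmas. Section 3 contains the convergence theorem and its converse. Section 4 gives three examples, and Section 5 concludes.

## 2. Preliminaries

We write $\mathbb T$ for the unit circle in $\mathbb C$, and $|\alpha|_1=\sum_j|\alpha_j|$.

**Lemma 2.1** ([26]). *The mapping $P_C$ is nonexpansive. For $x\in H$ and $y\in C$, we have $y=P_Cx$ if and only if $\langle x-y,c-y\rangle\le0$ for all $c\in C$.*

**Definition 2.1.** The operator $A$ is *strongly pseudomonotone on $C$* with modulus $\gamma>0$ if, for all $x,y\in C$,

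$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|y-x\|^2.$$

For $\alpha\in\mathbb R^m$ and $k\in\mathbb Z$, put

$$q_\alpha(z)=1-\sum_{j=1}^m\alpha_jz^j,\qquad M_k(z)=\frac{1-z^k}{1-z}.$$

Thus $M_0=0$ and, for $k\ge1$, $M_k=1+z+\dots+z^{k-1}$ and $M_{-k}=-(z^{-1}+\dots+z^{-k})$.

**Definition 2.2.** A vector $\alpha\in\mathbb R^m$ is *admissible* if some finite convex combination $M=\sum_{k\ne0}\mu_kM_k$ satisfies

$$\operatorname{Re}\big(q_\alpha(z)\overline{M(z)}\big)>0\quad\forall z\in\mathbb T. \tag{1}$$

Appending zeros to $\alpha$ does not affect this property. The first of our four technical lemmas is standard.

**Lemma 2.2.** *Let $\tau_n>0$, $\tau_n\to0$ and $\sum\tau_n=\infty$. Suppose that, for large $n$, $a_n\ge0$ and $a_{n+1}\le(1-c\tau_n)a_n+K\tau_n^2$, where $c,K>0$. Then $a_n\to0$. If $\tau_n=\tau n^{-s}$ with $0<s<1$, then $a_n=O(n^{-s})$.*

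**Proof.** For each $\eta>0$, eventually $[a_{n+1}-\eta]_+\le(1-c\tau_n)[a_n-\eta]_+$. Hence $\limsup a_n\le\eta$. In the second case, eventually $\tau_{n+1}\ge(1-c\tau_n/2)\tau_n$, so a bound $a_n\le B\tau_n$ with $B\ge2K/c$ passes from $n$ to $n+1$. ∎

**Lemma 2.3.** *If $\alpha$ is admissible, then $q_\alpha$ has no zero in the closed unit disc. In particular, $q_\alpha(1)>0$ and $q_\alpha(-1)>0$.*

**Proof.** By (1), there is no zero on $\mathbb T$. Put $h=(1-z)q_\alpha$. On $\mathbb T\setminus\{1\}$ we have

$$\operatorname{Re}\big(h\,\overline{(1-z)M}\big)>0,\qquad \operatorname{Re}\big((1-z)M\big)=\sum_k\mu_k(1-\operatorname{Re}z^k)\ge0.$$

Since also $h(1)=0$, the polynomial $h$ takes no negative real value on $\mathbb T$.

Suppose that $q_\alpha$ vanishes in the open disc. By the open mapping theorem, the least real value of $h$ on the closed disc is negative and is not attained in the open disc. This is a contradiction. The last assertion follows from $q_\alpha(0)=1$. ∎

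The next lemma is the main estimate. The terms of $M$ with $k<0$ involve future iterates, so we extend a finite piece of the trajectory artificially inside $C$.

**Lemma 2.4.** *Let $\alpha\in\mathbb R^m$ be admissible. There is a constant $K_0$, depending only on $\alpha$, with the following property. Let $a\le b$, let $y_{a-m-1},\dots,y_b\in C$, and put $d_n=y_n-y_{n-1}$. If $f_a,\dots,f_b\in H$ and*

$$y_n=P_C\Big(y_{n-1}+\sum_{j=1}^m\alpha_jd_{n-j}+f_n\Big),\qquad a\le n\le b, \tag{2}$$

*then*

$$\sum_{n=a}^b\|d_n\|^2\le K_0\Big(\sum_{j=1}^m\|d_{a-j}\|^2+\sum_{n=a}^b\|f_n\|^2\Big).$$

**Proof.** Let $M$ satisfy (1), and let $\kappa>0$ be the minimum of the left side of (1). The convex hull $Q\subset C$ of the given points is compact.

Put $y_n=y_{a-m-1}$ for $n<a-m-1$. With the terms of index at most $b$ fixed, the mapping

$$(y_n)_{n>b}\longmapsto\Big(\sum_k\mu_ky_{n-k}\Big)_{n>b}$$

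is a continuous self-mapping of the compact convex product $Q^{\mathbb N}$. It has a fixed point by the Schauder–Tychonoff theorem, and we use that point to define $y_n$ for $n>b$. The sequence $d=(y_n-y_{n-1})_{n\in\mathbb Z}$ is then bounded and vanishes for $n<a-m$.

Let $(Sd)_n=d_{n-1}$, and put $r=q_\alpha(S)d$ and $s=M(S)d$. Explicitly,

$$r_n=d_n-\sum_j\alpha_jd_{n-j},\qquad s_n=\sum_k\mu_k(y_n-y_{n-k}).$$

By construction, $s_n=0$ for $n>b$. For $a\le n\le b$, (2) and Lemma 2.1 give $\langle f_n-r_n,y_n-y_{n-k}\rangle\ge0$ for every $k\in\mathbb Z$. Setting $f_n=r_n$ for $n<a$ and $f_n=0$ for $n>b$, we obtain

$$\langle r_n,s_n\rangle\le\langle f_n,s_n\rangle\quad\forall n\in\mathbb Z. \tag{3}$$

By Parseval's identity, applied in each coordinate, every square-summable sequence $g$ in the span of $Q$ satisfies

$$\kappa\sum_n\|g_n\|^2\le\sum_n\big\langle(q_\alpha(S)g)_n,(M(S)g)_n\big\rangle. \tag{4}$$

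Choose $J\ge m$ with $\mu_k=0$ for $|k|>J$. Apply (4) with $g_n=d_n$ for $n\le N$ and $g_n=0$ for $n>N$. On the right, the terms with $n\le N-J$ equal $\langle r_n,s_n\rangle$, which is zero unless $a-m\le n\le b$. The terms with $n>N+J$ vanish. The other $2J$ terms are bounded independently of $N$. Hence $d$ is square-summable.

We may now take $g=d$ in (4). With (3), this gives

$$\kappa\|d\|_{\ell^2}^2\le\|f\|_{\ell^2}\|s\|_{\ell^2}\le\max_{\mathbb T}|M|\,\|f\|_{\ell^2}\|d\|_{\ell^2}.$$

The lemma follows because $\sum_{n<a}\|f_n\|^2\le(1+|\alpha|_1)^2\sum_{j=1}^m\|d_{a-j}\|^2$. ∎

The last lemma will produce periodic orbits. For a real polynomial $q$ and a finite nonnegative measure $\nu$ on $\mathbb T$, put

$$F_k(q,\nu)=\int\operatorname{Re}\big(q\overline{M_k}\big)\,d\nu.$$

We call $\nu$ *symmetric* if it is invariant under complex conjugation.

**Lemma 2.5.** *Let $q=\sum_{j=0}^mq_jz^j$ be a real polynomial with $q(1)\ne0$. Let $\nu$ be a symmetric probability measure on $\mathbb T$ and put $\rho_k=\int z^k\,d\nu$. Suppose that, for some $\delta>0$,*

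$$F_k(q,\nu)\le-\delta(1-\rho_k)\quad\forall k\in\mathbb Z. \tag{5}$$

*Then there are $N\ge2$ and a nonnegative measure $\sigma$ on $\{\omega:\omega^N=1,\ \omega\ne1\}$ such that $F_k(q,\sigma)<0$ for $1\le k\le N-1$.*

**Proof.** Write $F_k=F_k(q,\nu)$. The sequence $\rho$ is real and even, and $|\rho_k|\le1$. Since $M_{k+1}-M_k=z^k$,

$$F_0=0,\qquad F_{k+1}-F_k=c_k:=\sum_jq_j\rho_{k-j}.$$

Thus $F_{\pm k}=\pm q(1)(\rho_1+\dots+\rho_k)+O(1)$ for $k\ge1$. Both numbers are nonpositive, so the sums of $\rho$ over intervals are uniformly bounded, and so are the $F_k$. In particular, $\nu(\{1\})=\lim_k(\rho_1+\dots+\rho_k)/k=0$.

If $\rho_N=1$ for some $N\ge1$, take the least such $N$. Then $\nu$ is carried by the $N$th roots of unity other than $1$, and $\sigma=\nu$ works by (5). From now on, assume that $\rho_k<1$ for all $k\ne0$.

First, we smooth $\nu$. For $r\in[1/2,1)$, its Poisson integral $\varphi(z)=\sum_lr^{|l|}\rho_lz^l$ is nonnegative on $\mathbb T$, and

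$$q\varphi=\sum_lc'_lz^l,\qquad c'_l=\sum_jq_jr^{|l-j|}\rho_{l-j}.$$

Define $F'_k$ by $F'_0=0$ and $F'_{k+1}-F'_k=c'_k$. We have

$$c'_l-r^{|l|}c_l=\sum_jq_j(r^{\mp j}-1)\,r^{|l|}\rho_{l-j},$$

with the upper sign for $l\ge m$ and the lower sign for $l\le0$. For $0<l<m$, the difference is $O(1-r)$. By Abel's inequality, the sum of these differences over any interval is $O(1-r)$, uniformly in the interval. Summation by parts now gives, uniformly in $k\ge1$,

$$F'_{\pm k}=r^kF_{\pm k}+(1-r)\sum_{l=1}^kr^{l-1}F_{\pm l}+O(1-r).$$

For the lower sign we have dropped a common factor $r$, which costs $O(1-r)$ because the $F_l$ are bounded. We insert (5) and use the uniform boundedness of $\sum_{l=1}^kr^{l-1}\rho_l$ to get

$$F'_{\pm k}\le-\delta(1-r^k\rho_k)+B(1-r), \tag{6}$$

with $B>0$ independent of $k$ and $r$.

Fix an integer $k_0>B/\delta$. For $r$ close to $1$, we have $\delta(1-r^{k_0})>B(1-r)$, so the right side of (6) is uniformly negative for $k\ge k_0$. For $r$ close to $1$, it is also negative for each $k<k_0$, since $\rho_k<1$. We fix such an $r$. Then $\sup_{k\ne0}F'_k<0$.

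Second, we sample $\varphi$. Let $\sigma$ give mass $\varphi(\omega)/N$ to each $N$th root of unity $\omega\ne1$. For $1\le k\le N-1$, summing over the roots of unity yields

$$F_k(q,\sigma)=\sum_{l=0}^{k-1}\sum_{j\in\mathbb Z}c'_{l+jN}-\frac kN\sum_{l\in\mathbb Z}c'_l=\sum_{l\in\mathbb Z}\chi_lc'_l.$$

Here $\chi$ is $N$-periodic, with $\chi_l=1-k/N$ for $0\le l<k$ and $\chi_l=-k/N$ for $k-N\le l<0$. Outside these two ranges, $|\chi_l|\le|l|/N$. Therefore

$$F_k(q,\sigma)\le\Big(1-\frac kN\Big)F'_k+\frac kNF'_{k-N}+\frac1N\sum_l|l|\,|c'_l|.$$

The last series converges. For large $N$, the right side is thus negative for all $1\le k\le N-1$. ∎

## 3. Main results

We use the following conditions. The algorithms do not need to know $\gamma$ or $L$.

- **(C1)** $A$ is strongly pseudomonotone on $C$ with modulus $\gamma$, and (VIP) has a solution $p$.
- **(C2)** There is $L>0$ with $\|Ax\|\le L(1+\|x\|)$ for all $x\in H$.
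- **(C3)** $\tau_n>0$, $\tau_n\to0$ and $\sum_n\tau_n=\infty$.

Under (C1) the solution is unique. Condition (C2) holds for every Lipschitz continuous operator, and it also allows discontinuous ones.

First, we show that admissibility is sufficient.

**Theorem 3.1.** *Let $\alpha\in\mathbb R^m$ be admissible. There is $\varepsilon>0$, depending only on $\alpha$ and $m$, with the following property. If (C1)–(C3) hold and*

$$\limsup_{n\to\infty}|\alpha^{(n)}-\alpha|_1<\varepsilon,$$

*then ISEGM and ITEGM converge strongly to $p$ from any starting points. If moreover $\tau_n=\tau n^{-s}$ with $0<s<1$, then $\|x_n-p\|^2=O(n^{-s})$.*

**Proof.** After a translation and an enlargement of $L$, we may assume that $p=0$. Put

$$v_n=x_{n+1}-x_n,\qquad e_n=\tau_n(\|Aw_n\|+\|Ay_n\|).$$

*Step 1. Both methods satisfy*

$$\|x_{n+1}-y_n\|\le e_n,\qquad\langle x_{n+1}-w_n,y_n\rangle\le-\gamma\tau_n\|y_n\|^2. \tag{7}$$

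The first inequality is immediate for ITEGM. For ISEGM, Lemma 2.1 gives $y_n=P_{T_n}(w_n-\tau_nAw_n)$, and $P_{T_n}$ is nonexpansive.

For the second, let $u_n=w_n-\tau_nAw_n-y_n$. In both methods,

$$x_{n+1}=w_n-\tau_nAy_n-\lambda_nu_n\quad\text{for some }\lambda_n\ge0.$$

Indeed, $\lambda_n=1$ for ITEGM, while $T_n$ is either $H$ or a half-space with outer normal $u_n$. Now $\langle u_n,y_n\rangle\ge0$ by Lemma 2.1, and $\langle Ay_n,y_n\rangle\ge\gamma\|y_n\|^2$ by (C1). This proves (7).

Below, $K$ denotes a positive constant that depends only on $\alpha$ and $m$ and may change from line to line. The constants $K_1,K_2,K_3,c$ have the same dependence. The number $\varepsilon\le1$ is fixed in Steps 2 and 4. Choose $n_0\ge m+2$ such that

$$|\alpha^{(n)}-\alpha|_1\le\varepsilon,\qquad L\tau_n\le1,\qquad\gamma\tau_n\le1\qquad(n\ge n_0).$$

For $n\ge n_0$, put

$$E_n=\sum_{j=1}^m\|v_{n-j}\|^2+\sum_{j=1}^{m+1}e_{n-j}^2.$$

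*Step 2. There are numbers $W_n$, $n\ge n_0$, such that*

$$E_n\le W_n\le K_1E_n,\qquad W_{n+1}\le W_n-E_n+K_1e_n^2. \tag{8}$$

Let $d_n=y_n-y_{n-1}$. By (7), $\|d_n-v_n\|\le e_n+e_{n-1}$. The points $y_n$ satisfy (2) with

$$f_n=x_n-y_{n-1}+\sum_j\alpha_j(v_{n-j}-d_{n-j})+\sum_j(\alpha_{n,j}-\alpha_j)v_{n-j}-\tau_nAw_n,$$

and hence $\|f_n\|^2\le K\sum_{j=0}^{m+1}e_{n-j}^2+2\varepsilon^2E_n$. For $n_0\le a<b$, we also have

$$\sum_{j=1}^m\|d_{a-j}\|^2\le KE_a,\qquad\sum_{n=a}^bE_n\le K\Big(E_a+\sum_{n=a}^{b-1}\big(\|d_n\|^2+e_n^2\big)\Big).$$

Lemma 2.4, applied on $[a,b-1]$, therefore gives

$$\sum_{n=a}^bE_n\le K_2\Big(E_a+\sum_{n=a}^{b-1}e_n^2+\varepsilon^2\sum_{n=a}^{b-1}E_n\Big).$$

We take $K_2\ge1$, so that this also holds for $b=a$. We require $K_2\varepsilon^2\le1/2$ and put $K_1=2K_2$. Absorbing the last sum into the left side, we see that

$$W_n=\sup_{b\ge n}\Big(\sum_{l=n}^bE_l-K_1\sum_{l=n}^{b-1}e_l^2\Big)$$

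is at most $K_1E_n$. (This is the available storage construction of Willems [27].) Taking $b=n$ gives $W_n\ge E_n$. Restricting the supremum to $b\ge n+1$ gives $W_n\ge E_n-K_1e_n^2+W_{n+1}$. This proves (8).

*Step 3. The differences $\Delta_n=\|x_{n+1}\|^2-\|x_n\|^2$ satisfy, for $n\ge n_0$,*

$$\Delta_n-\sum_{j=1}^m\alpha_{n,j}\Delta_{n-j}\le-\gamma\tau_n\|x_n\|^2+K(E_n+e_n^2). \tag{9}$$

By (8), $\|v_n\|^2\le E_{n+1}\le K_1(E_n+e_n^2)$. Together with (7), this gives $\|y_n-x_l\|^2\le K(E_n+e_n^2)$ for $n-m\le l\le n+1$. Thus, for $0\le j\le m$,

$$\big|\Delta_{n-j}-2\langle v_{n-j},y_n\rangle\big|=\big|\langle v_{n-j},x_{n-j+1}+x_{n-j}-2y_n\rangle\big|\le K(E_n+e_n^2).$$

Since $x_{n+1}-w_n=v_n-\sum_j\alpha_{n,j}v_{n-j}$, it follows from (7) that the left side of (9) is at most $-2\gamma\tau_n\|y_n\|^2+K(E_n+e_n^2)$. We obtain (9) from $2\|y_n\|^2\ge\|x_n\|^2-2\|y_n-x_n\|^2$ and $\gamma\tau_n\le1$.

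*Step 4. We turn the left side of (9) into a difference.* We seek positive numbers $t_n$ with

$$t_n-\sum_{j=1}^m\alpha_{n+j,j}\,t_{n+j}=1\qquad(n\ge n_0). \tag{10}$$

For $m=1$, these are the weights used by Attouch and Cabot [28].

By Lemma 2.3, $1/q_\alpha=\sum_{l\ge0}g_lz^l$ with $G=\sum_l|g_l|<\infty$. Hence the operator $(t_n)\mapsto(t_n-\sum_j\alpha_jt_{n+j})$ on bounded sequences has an inverse of norm at most $G$. This inverse sends the constant sequence $1$ to the constant sequence $1/q_\alpha(1)$. The operator in (10) differs from the one just considered by at most $m\varepsilon$ in norm. We require $Gm\varepsilon\le1/3$. The Neumann series then gives a solution of (10) with

$$\frac1{2q_\alpha(1)}\le t_n\le\frac3{2q_\alpha(1)}.$$

Put

$$U_n=\|x_n\|^2+\sum_{j=1}^m\sum_{l=n}^{n+j-1}t_l\,\alpha_{l,j}\,\Delta_{l-j}.$$

By (10), $U_{n+1}-U_n=t_n\big(\Delta_n-\sum_j\alpha_{n,j}\Delta_{n-j}\big)$. Also $|\Delta_{n-j}|\le2\|x_n\|\sqrt{E_n}+KE_n$ for $1\le j\le m$. Young's inequality and (9) give a constant $K_3$ with

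$$\big|U_n-\|x_n\|^2\big|\le\tfrac12\|x_n\|^2+K_3E_n,\qquad U_{n+1}\le U_n-\frac{\gamma\tau_n}{2q_\alpha(1)}\|x_n\|^2+K_3(E_n+e_n^2). \tag{11}$$

*Step 5. Convergence.* Let $\Gamma_n=U_n+(K_3+1)W_n$. By (8) and (11),

$$\tfrac12\|x_n\|^2+E_n\le\Gamma_n\le K(\|x_n\|^2+E_n). \tag{12}$$

Using (8), (11), (12) and $\gamma\tau_n\le1$, we find $c>0$ such that

$$\Gamma_{n+1}\le\Gamma_n-\frac{\gamma\tau_n}{2q_\alpha(1)}\|x_n\|^2-E_n+Ke_n^2\le(1-2c\gamma\tau_n)\Gamma_n+Ke_n^2.$$

Since $0\in C$, condition (C2) gives $\|y_n\|\le\|w_n\|+\tau_n\|Aw_n\|\le1+2\|w_n\|$. Therefore $e_n\le3L\tau_n(1+\|w_n\|)$, and (12) yields $e_n^2\le KL^2\tau_n^2(1+\Gamma_n)$. As $\tau_n\to0$, for large $n$ we have

$$\Gamma_{n+1}\le(1-c\gamma\tau_n)\Gamma_n+KL^2\tau_n^2.$$

Both assertions follow from Lemma 2.2 and (12). ∎

The choice $M=M_1=1$ gives explicit parameter ranges.

**Corollary 3.1.** *Let (C1)–(C3) hold and let $\alpha^{(n)}\to\alpha$. The vector $\alpha$ is admissible, and the conclusions of Theorem 3.1 hold, if*

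$$\sum_{j=1}^m\alpha_j\cos j\theta<1\quad\forall\theta\in\mathbb R. \tag{13}$$

*This covers the following cases:*

*(i) $m=1$ and $|\alpha_1|<1$;*

*(ii) $\alpha_1,\dots,\alpha_m\ge0$ and $\sum_j\alpha_j<1$;*

*(iii) $m=2$, $\alpha_2\ge-1/3$ and $|\alpha_1|<1-\alpha_2$.*

*In each case, the last inequality is also necessary for admissibility.*

**Proof.** Condition (13) is (1) with $M=1$, and it clearly holds in cases (i) and (ii). In case (iii), put $u=|\cos\theta|$. Then

$$1-\alpha_1\cos\theta-\alpha_2\cos2\theta\ge(1-u)(1+\alpha_2+2\alpha_2u)+(1-\alpha_2-|\alpha_1|)u>0,$$

because $1+\alpha_2+2\alpha_2u\ge\frac23(1-u)$. Necessity follows from $q_\alpha(\pm1)>0$. ∎

A bounded nondecreasing sequence converges, so case (i) contains Theorems 3.1 and 3.2 of [9].

Second, we prove the converse.

**Theorem 3.2.** *Suppose that $\alpha\in\mathbb R^m$ is not admissible, and let $\varepsilon>0$. Then there are $\beta\in\mathbb R^{m+1}$ with $|\beta-(\alpha,0)|_1<\varepsilon$, a finite-dimensional space $H$, a polytope $C\subset H$ containing $0$, and a nonempty open set of starting points with the following property.*

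*Let $\{\tau_n\}$ be any bounded positive sequence, and let $A=\lambda I$ with $\lambda>0$ sufficiently small, so that $p=0$. From these starting points, both ISEGM and ITEGM with constant weights $\beta$ satisfy $\inf_n\|x_n-p\|>0$.*

**Proof.** If $q_\alpha(1)=0$, we first increase $\alpha_1$ slightly. Then $q_\alpha(1)<0$, and $\alpha$ is still not admissible by Lemma 2.3. We may therefore assume that $q=q_\alpha$ satisfies $q(1)\ne0$.

*Step 1. Separation.* Consider the space of real continuous functions on $\mathbb T$. The convex hull of the functions $\operatorname{Re}(q\overline{M_k})$, $k\ne0$, does not meet the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu_0$ with

$$F_k(q,\nu_0)\le0\quad\forall k\in\mathbb Z. \tag{14}$$

The integrands are invariant under conjugation, so we may take $\nu_0$ symmetric.

*Step 2. Perturbation.* For small $t\in(0,1/2)$, put

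$$\tilde q(z)=q(z)-t\Big(zq(z)+\frac{q(z)-1}{z}+1\Big).$$

This is a real polynomial of degree at most $m+1$, with $\tilde q(0)>0$ and $\tilde q(1)=(1-2t)q(1)\ne0$. Thus $\tilde q/\tilde q(0)=q_\beta$ for some $\beta\in\mathbb R^{m+1}$, and $\beta\to(\alpha,0)$ as $t\to0$. We fix $t$ so that $\beta$ is as close as required. On $\mathbb T$,

$$\tilde q(z)=(1-2t\operatorname{Re}z)\,q(z)-t(1-\bar z).$$

Let $\nu$ be the symmetric probability measure proportional to $(1-2t\operatorname{Re}z)^{-1}\nu_0$. Since $(1-\bar z)\overline{M_k(z)}=1-\bar z^k$, (14) implies

$$F_k(q_\beta,\nu)\le-\frac t{\tilde q(0)}\Big(1-\int z^k\,d\nu\Big)\quad\forall k\in\mathbb Z.$$

Lemma 2.5 provides $N\ge2$ and a measure $\sigma$ on the $N$th roots of unity other than $1$ such that

$$F_k(q_\beta,\sigma)<0,\qquad1\le k\le N-1. \tag{15}$$

*Step 3. The polytope.* Let $H=L^2(\sigma;\mathbb C)$, with the real inner product $\langle f,g\rangle=\operatorname{Re}\int f\bar g\,d\sigma$. Define

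$$\xi_n(z)=\frac{z^{-n}}{1-z},\qquad C=\operatorname{conv}\{\xi_1,\dots,\xi_N\}.$$

The sequence $\{\xi_n\}$ is $N$-periodic, and its terms have a common norm $R>0$. Moreover $\xi_1+\dots+\xi_N=0$, so $0\in C$.

Put $\hat w_n=\xi_n+\sum_j\beta_j(\xi_{n+1-j}-\xi_{n-j})$. Then

$$\xi_{n+1}-\hat w_n=z^{-n-1}q_\beta,\qquad\xi_{n+1}-\xi_{n+1-k}=z^{-n-1}M_k.$$

By (15),

$$\langle\hat w_n-\xi_{n+1},\xi_{n+1-k}-\xi_{n+1}\rangle=F_k(q_\beta,\sigma)<0,\qquad1\le k\le N-1.$$

By periodicity, these are finitely many strict inequalities. Lemma 2.1 therefore gives $\eta_0>0$ such that, for all $n$,

$$\|w-\hat w_n\|\le\eta_0\ \Longrightarrow\ P_Cw=\xi_{n+1}. \tag{16}$$

*Step 4. The iterates follow the cycle.* Put

$$D=1+2|\beta|_1,\qquad\eta=\min\Big\{\frac R2,\frac{\eta_0}{2D}\Big\},\qquad R'=D(R+\eta).$$

Let $\lambda(R+R')\sup_n\tau_n<\eta$, and take starting points with $\|x_l-\xi_l\|<\eta$.

Suppose that $\|x_l-\xi_l\|<\eta$ for all $l\le n$. Then $\|w_n-\hat w_n\|\le\eta_0/2$ and $\|w_n\|\le R'$, so $\|\tau_nAw_n\|<\eta\le\eta_0/2$. By (16), $y_n=\xi_{n+1}$. The first inequality in (7), which holds for any positive stepsizes, gives

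$$\|x_{n+1}-\xi_{n+1}\|\le\lambda\tau_n(R'+R)<\eta.$$

By induction, $\|x_n\|\ge R-\eta\ge R/2$ for all $n$. ∎

The two theorems combine into the following characterization.

**Corollary 3.2.** *Fix one of the two methods and a stepsize sequence satisfying (C3). For $\alpha\in\mathbb R^m$, the following statements are equivalent.*

*(i) The vector $\alpha$ is admissible.*

*(ii) For all $\beta$ in some neighborhood of $(\alpha,0)$ in $\mathbb R^{m+1}$, the method with constant weights $\beta$ converges strongly to the solution, from all starting points, for every problem satisfying (C1) and (C2).*

*(iii) Statement (ii) holds when restricted to the operators $A=\lambda I$, $\lambda>0$, on finite-dimensional polytopes.*

**Proof.** Theorem 3.1, applied to $(\alpha,0)$, shows that (i) implies (ii). Statement (iii) is a special case of (ii). Theorem 3.2 shows that (iii) implies (i). ∎

## 4. Illustrations

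The following examples are exact calculations.

**Example 1.** The root condition of Lemma 2.3 does not guarantee convergence. Let $\beta=(3/2,-3/4)$. The weights sum to $3/4$, and the zeros $1\pm\mathrm i/\sqrt3$ of $q_\beta$ lie outside the closed unit disc.

Let $\sigma$ be the unit mass at $\omega=e^{\mathrm i\pi/3}$. Then $q_\beta(\omega)=-(1+3\sqrt3\,\mathrm i)/8$, and the values of $F_k(q_\beta,\sigma)$ for $k=1,\dots,5$ are

$$-\tfrac18,\quad-\tfrac34,\quad-\tfrac54,\quad-\tfrac98,\quad-\tfrac12.$$

Thus (15) holds with $N=6$, and Steps 3 and 4 of the last proof apply to $\beta$ itself. For $A=\lambda I$ with small $\lambda>0$ and suitable starting points, the points $y_n$ of both methods run forever around the vertices of a regular hexagon centered at the solution.

**Example 2.** For $0<\theta<\pi/2$, put $b=1/(1+2\cos^2\theta)$ and $\alpha(\theta)=(4b\cos\theta,-b)$. We show that

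$$\alpha(\theta)\text{ is admissible}\iff 2\pi/\theta\text{ is not an integer}. \tag{17}$$

Roots of unity play a similar role for the heavy-ball method [24,25].

With $q=q_{\alpha(\theta)}$, direct calculation gives

$$\operatorname{Re}q(e^{\mathrm it})=2b(\cos t-\cos\theta)^2,\qquad q(e^{\mathrm i\theta})=-\mathrm i\,b\sin2\theta.$$

Hence, at $z=e^{\pm\mathrm i\theta}$,

$$\operatorname{Re}\big(q\overline{M_k}\big)=-\frac{b\sin2\theta}{\sin(\theta/2)}\,\sin\frac{(k-1)\theta}2\,\sin\frac{k\theta}2. \tag{18}$$

If $\theta=2\pi/N$ for an integer $N$, the product of the last two sines is nonnegative for every integer $k$. Then (1) fails at $e^{\mathrm i\theta}$ for every $M$.

Otherwise, choose $k$ with $k-1<2\pi/\theta<k$. The expression (18) is then positive at the only two zeros of the nonnegative function $\operatorname{Re}q$ on $\mathbb T$. By compactness, $M=(1-\mu)M_1+\mu M_k$ satisfies (1) for small $\mu>0$. This proves (17).

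Condition (13) fails on the whole curve, so admissibility is strictly weaker than (13). Moreover, $\alpha(\theta)$ is a rational function of $\cos\theta$, and the excluded values of $\cos\theta$ form an infinite discrete subset of $(0,1)$. A semialgebraic subset of the line is a finite union of points and intervals. Hence no finite combination of polynomial inequalities describes the admissible pairs.

**Example 3.** The neighborhood in Corollary 3.2 cannot be omitted. Let $m=1$ and $\alpha_{n,1}=-1$, which is not admissible. Then $w_n=x_{n-1}$, and each method splits into two runs without inertia.

If $\tau_n=1/n$, both runs converge under (C1) and (C2), by Theorem 3.1 with zero weights. On the other hand, for $H=C=\mathbb R$ and $A=I$, both methods read

$$x_{n+1}=(1-\tau_n+\tau_n^2)x_{n-1}.$$

This sequence does not tend to $0$ if $x_1\ne0$ and $\sum_n\tau_{2n}<\infty$, which (C3) permits. At this weight, convergence therefore depends on the stepsize sequence.

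## 5. Conclusions

For ISEGM and ITEGM with diminishing, non-summable stepsizes, we have determined the inertial weights, of any finite memory, for which strong convergence is robust in the sense of Corollary 3.2. The answer is the same for both methods and for all such stepsize sequences. It is also the same for multiples of the identity on polytopes as for all solvable strongly pseudomonotone problems whose operator has linear growth.

Two questions remain. We do not know whether the extra weight in Theorem 3.2 can always be avoided, and we have no bound on the dimension of the counterexamples.
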